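# THE COMPLEXITY OF THE VALUE OF THE STOCHASTIC SOLUTION AND OF ITS BOUNDS

Claude

*Autonomous unpublished manuscript*

Birge distinguished the value of the stochastic solution (VSS) from the expected value of perfect information (EVPI), and enclosed it between two bounds built from pairs subproblems. We ask whether these four quantities are equally hard to determine. We consider two-stage linear programs with a bounded first stage, complete fixed recourse, and independent discrete right-hand sides given by their marginals. EVPI and the upper bound can be approximated within a factor $1+\varepsilon$ in randomized polynomial time with an NP oracle, and testing either for positivity is NP-complete. VSS cannot be approximated in this way within any factor unless the polynomial hierarchy collapses. When the second-stage dual polytope is integral, testing VSS for positivity is PP-complete for a one-dimensional first stage and $\mathrm{P}^{\mathrm{PP}}$-complete from dimension two on. The same test for the lower bound is $\mathrm{NP}^{\mathrm{PP}}$-complete from dimension two on. Unless the last two classes coincide, the lower bound is thus harder than the quantity it bounds.

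*Key words:* Stochastic Programming, Value of the Stochastic Solution, Expected Value of Perfect Information, Computational Complexity.

## 1. Introduction

A modeler who holds the solution of an expected value problem would like to know whether the stochastic program is worth solving. Birge [3] proposed the value of the stochastic solution as the measure of that worth. He gave separate conditions for it and for the expected value of perfect information to vanish, and he proved the bounds

$$\mathrm{EEV}-\mathrm{EPEV}\ \le\ \mathrm{VSS}\ \le\ \mathrm{EEV}-\mathrm{SPEV},$$

which require only subproblems with two scenarios. These bounds have been extended in many directions; see Sandıkçı, Kong and Schaefer [14] and the survey [13].

Two questions underlie this approach. Is VSS as easy to estimate as EVPI? Are the bounds easier than VSS? If the scenarios are listed one by one, all four quantities can be computed in polynomial time. We therefore take the components of the right-hand side to be independent, as Birge does in his condition for $\mathrm{EVPI}=0$, so that a short input describes exponentially many scenarios.

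For such inputs, Dyer and Stougie [7] and Hanasusanto, Kuhn and Wiesemann [10] established that two-stage programs are #P-hard. Buchheim [4] has recent #P-hardness results for programs with a small second stage. Hardness of this kind does not tell the four quantities apart. They separate when we ask only whether a quantity is positive, or ask for it up to a factor. Our results are as follows, with $d$ the dimension of the first stage.

| Quantity | Is it positive? | Factor $1+\varepsilon$ with an NP oracle? |
|---|---|---|
| EVPI | NP-complete | yes |
| $\mathrm{EEV}-\mathrm{SPEV}$ | NP-complete | yes |
| VSS, $d=1$ | PP-complete | no |
| VSS, $d=2$ or unrestricted | $\mathrm{P}^{\mathrm{PP}}$-complete | no |
| $\mathrm{EEV}-\mathrm{EPEV}$, $d=2$ or unrestricted | $\mathrm{NP}^{\mathrm{PP}}$-complete | no |

We assume a bounded first stage and complete recourse throughout. In the last three rows, membership in the stated class also assumes an integral second-stage dual polytope, and "no" assumes that the polynomial hierarchy does not collapse. We further show that, with an integral dual polytope, comparing the optimal value of the recourse problem with a threshold is $\mathrm{P}^{\mathrm{PP}}$-complete already for $d=1$. This sharpens #P-hardness to an exact classification.

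Several ideas are borrowed. Sums of nonnegative terms can be approximated with an NP oracle [11, 16], whereas sums with cancellation are hard to approximate; see [1] for a well-known use of this contrast. Shmoys and Swamy [15] used approximate subgradients in the ellipsoid method to approximate a class of recourse problems, in time that depends polynomially on a ratio of second-stage to first-stage costs. Our scheme needs an oracle but no such ratio. The simulation of circuits by linear programs goes back to [5], and Toda [18] showed that medians of succinctly described sets capture $\mathrm{P}^{\#\mathrm P}$. Our main construction stores an adaptive computation in the minimizer of a convex expectation, while keeping the minimum *value* independent of everything but the final answer.

We first fix the model, and then treat EVPI, VSS and the bounds in turn.

## 2. The recourse problem with independent right-hand sides

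Let $X=\{x\mid A_1x=b_1,\ x\ge0\}\subset\mathbf R^{n_1}$ and $d=\dim X$, and let

$$\phi(x,\xi)=c_1x+Q(\xi+B_1x),\qquad Q(y)=\min\{c_2x_2\mid A_2x_2=y,\ x_2\ge0\}. \tag{1}$$

The data are rational. We assume that $X$ is nonempty and bounded and that $Q$ is finite everywhere. Then $Q(y)=\max_{\pi\in\Pi}\pi y$, where $\Pi=\{\pi\mid\pi A_2\le c_2\}$ is a polytope.

The components of $\xi$ are independent and not all constant. Each is given by a finite list of rational values with positive rational probabilities. A *scenario* is a possible value of $\xi$. "Polynomial" refers to the length of this input.

We call the program *integral* if $\Pi$ has integer vertices. This holds, for example, if $A_2$ is totally unimodular and $c_2$ is an integer vector. Our membership proofs treat integrality as a promise, and our reductions produce integral programs.

Put $F(x)=\mathbf E\,\phi(x,\xi)$ and $\bar\xi=\mathbf E\xi$, and let $\bar x$ minimize $\phi(x,\bar\xi)$ over $X$. As in [3],

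$$\mathrm{RP}=\min_XF,\qquad \mathrm{WS}=\mathbf E\min_X\phi(\cdot,\xi),\qquad \mathrm{EEV}=F(\bar x),$$

$$\mathrm{EVPI}=\mathrm{RP}-\mathrm{WS},\qquad \mathrm{VSS}=\mathrm{EEV}-\mathrm{RP}.$$

With $\bar p=\mathbf P(\xi=\bar\xi)$, the *group subproblem* of scenarios $\xi^1,\dots,\xi^l\ne\bar\xi$ is

$$\min_{x\in X}\ \bar p\,\phi(x,\bar\xi)+\frac{1-\bar p}{l}\sum_{j=1}^l\phi(x,\xi^j). \tag{2}$$

Repetitions are allowed, and we have normalized the weights of [3] to sum to one. Let $\mathrm{SGEV}(l)$ be the expected value of (2) when the $\xi^j$ are drawn independently, conditioned on $\xi^j\ne\bar\xi$. Let $\mathrm{EGEV}(l)$ be the least value of $F$ at $\bar x$ or at the solution of a group subproblem. The case $l=1$ gives Birge's SPEV and EPEV. Ties between optimal solutions are broken lexicographically. No hardness result below depends on this rule.

We recall that PP consists of the problems that test the sign of a sum of exponentially many integers, each computable in polynomial time [8]. It is closed under union and complement [2]. Testing whether more than half of all assignments satisfy a Boolean formula is PP-complete. We have

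$$\mathrm{NP}\subseteq\mathrm{PP}\subseteq\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}\subseteq\mathrm{NP}^{\mathrm{PP}},$$

and $\mathrm P^{\mathrm{PP}}$ contains the polynomial hierarchy [17]. Completeness is always under polynomial-time many-one reductions.

To describe hard programs, we define an *expression* in $(x,\zeta)$ to be a function computed by an acyclic network. The leaves are affine functions with integer coefficients. Each other node is a maximum or a nonnegative integer combination of earlier nodes. Passing through the network once gives an integer Lipschitz constant for the expression in $x$, in the $\ell_1$ norm and uniformly in $\zeta$, with polynomially many bits.

**Lemma 2.1.** *Let $X\subseteq[0,1]^d$ be a polytope containing $0$, and let $f(x,\zeta)$ be an expression. In polynomial time one can construct an integral program with first stage $X$ and the following properties. Its random components are independent fair bits $\zeta_0$ and $\zeta=(\zeta_1,\dots,\zeta_q)$, so that $\bar p=0$. In every scenario, $\phi(x,\xi)$ equals $f(x,\zeta)$ plus a fixed, known constant. The expected value problem has the unique solution $\bar x=0$.*

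**Proof.** Let $K$ be an integer larger than the Lipschitz constant of $f$, and form the expression

$$f(x,\zeta)+K\max\Big\{d(2\zeta_0-1),\ d(1-2\zeta_0),\ \sum_kx_k\Big\}. \tag{3}$$

The second term equals $Kd$ when $\zeta_0\in\{0,1\}$. At the mean it equals $K\sum_kx_k$, which makes $0$ the unique minimizer.

To write (3) in the form (1), take $c_1=0$ and introduce free second-stage variables $u_i$ with rows $u_i=\zeta_i$. Introduce also a free variable for each node. Require it to be at least the affine function of $(x,u)$, each argument of the maximum, or the combination that defines the node. Minimize the variable of the output node. Slack variables and the splitting of free variables give the standard form, and only the rows $u_i=\zeta_i$ are random.

For an arbitrary right-hand side $y$, monotonicity shows that it is optimal to give the nodes their least feasible values in order. Hence $Q$ is finite and $\phi$ equals (3). Moreover, $Q$ is a maximum of finitely many integer linear forms in $y$. Since $Q$ is the support function of $\Pi$, the vertices of $\Pi$ are among these forms. ∎

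**Lemma 2.2.** *The following expressions can be constructed in polynomial time.*

(a) *Given a Boolean circuit, an expression that agrees with it at all 0–1 inputs.*

(b) *Given a circuit that computes from $\zeta$ the integer coefficients of a list of affine functions of $x$, an expression equal to their maximum for all $x\in[0,1]^d$ and $\zeta\in\{0,1\}^q$.*

**Proof.** For (a), compute every gate together with its negation, using De Morgan's laws. The literals are affine, disjunction is $\max\{a,b\}$, and conjunction is $\max\{0,a+b-1\}$.

For (b), write each coefficient as $\gamma=\sum_{i=0}^p2^i\gamma_i-2^p$, with bits $\gamma_i$ given by (a). For $0\le x_k\le1$ we have $\gamma x_k=\sum_i2^i\max\{0,\gamma_i+x_k-1\}-2^px_k$. ∎

The simplest use of these lemmas takes a Boolean formula $\Phi$ and

$$X=[0,1],\qquad f(x,\zeta)=x\,(1-2\Phi(\zeta)). \tag{4}$$

If $\Phi$ is satisfied with probability $\beta$, then

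$$\mathrm{EVPI}=\min\{\beta,1-\beta\},\qquad \mathrm{VSS}=\max\{0,2\beta-1\}. \tag{5}$$

## 3. The complexity of the value of perfect information

Define the regret $r(x,\xi)=\phi(x,\xi)-\min_X\phi(\cdot,\xi)$, and put $R(x)=\mathbf E\,r(x,\xi)$. The regret is convex and nonnegative on $X$, and $\mathrm{EVPI}=\min_XR$. This section does not assume integrality.

**Lemma 3.1.** *Testing $\mathrm{EVPI}>0$ is in NP. If $\mathrm{EVPI}>0$, then $\mathrm{EVPI}\ge2^{-\mathrm{poly}}$.*

**Proof.** EVPI is positive exactly when the optimal sets of the scenarios have no common point. By Helly's theorem, this happens exactly when some set of at most $n_1+1$ scenarios has no common optimal point. For such a set, $\min_X\sum_jr(x,\xi^j)$ is the positive value of a linear program of polynomial size. It can therefore be verified in polynomial time, and it is at least $2^{-\mathrm{poly}}$. EVPI is at least this value times the least probability of a scenario. ∎

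**Lemma 3.2.** *Let $a(\xi)\ge0$ be rational and computable in polynomial time. With an NP oracle, $\mathbf Ea(\xi)$ can be estimated with relative error $\eta$ and failure probability $\delta$, in time polynomial in the input length, $1/\eta$ and $\log(1/\delta)$.*

**Proof.** Each nonzero term $\mathbf P(\xi)a(\xi)$ is at least $2^{-\mathrm{poly}}$. Multiply the terms by a common power of two and round down, with relative error at most $\eta/3$. The sum of the resulting integers is a #P function. Every #P function has such an approximation scheme with an NP oracle [11, 16]. ∎

Lemma 3.2 estimates $R(x)$ at any point. It does not estimate a subgradient, whose terms may cancel. When there is much cancellation, we discard the scenarios on one side. This is permissible because regrets are nonnegative.

We use the shallow-cut ellipsoid method [9, Section 3.3]. For an ellipsoid $E\subset\mathbf R^d$ with center $x$, put $w(c)=\max_{y\in E}c(y-x)$. A *shallow cut* for a closed convex set $\mathcal K\subseteq E$ is a vector $c\ne0$ such that $c(y-x)\le w(c)/(d+1)$ for all $y\in\mathcal K$. Suppose that $d\ge2$, that $\mathcal K$ lies in a known ball, and that shallow cuts are supplied on request. Then the method finds an ellipsoid containing $\mathcal K$, of volume below any prescribed rational $v>0$, in oracle-polynomial time.

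We parametrize the affine hull of $X$, adding dummy variables if necessary, so that $X$ is full-dimensional in $\mathbf R^d$ with $d\ge2$. Suppose that $\mathrm{EVPI}>0$ and $0<\varepsilon\le1$, and let

$$\mathcal K=\{y\in X\mid R(y)\le(1+\varepsilon)\,\mathrm{EVPI}\}.$$

**Lemma 3.3.** *Let $E\supseteq\mathcal K$ be an ellipsoid whose center $x\in X$ satisfies $R(x)>(1+\varepsilon)^2\,\mathrm{EVPI}$. A shallow cut can be computed from $O(d)$ estimates of the kind in Lemma 3.2, with $1/\eta=O(d^2/\varepsilon)$.*

**Proof.** Factor the matrix of $E$ as $LDL^T$, with $D$ diagonal. Multiply the $i$th column of $L$ by a rational number between $\sqrt{D_{ii}}$ and $2\sqrt{D_{ii}}$, and call the result $a_i$. Then

$$E\subseteq\Big\{x+\sum_it_ia_i\ \Big|\ |t_i|\le1\Big\},\qquad w(c)\ge\tfrac12\max_i|ca_i|. \tag{6}$$

Let $g(\xi)$ be a subgradient of $r(\cdot,\xi)$ at $x$, computed by a fixed polynomial-time rule from the second-stage dual. Put $T=32(d+1)$ and $\eta=\varepsilon/(16dT)$.

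Estimate $R(x)$ by $\hat R$. Estimate also the $2d$ numbers $\mathbf E(\pm g(\xi)a_i)_+$, whose true maximum we call $\mu$. Let $\hat\mu$ be the largest estimate, obtained for the index $j$ and the sign $\sigma$. Since $(1-\eta)/(1+\eta)\ge1/2$,

$$\mathbf E(\sigma g(\xi)a_j)_+\ge\mu/2. \tag{7}$$

If $\hat\mu\le T\hat R$, let $\mathcal S$ be the set of all scenarios. Otherwise let $\mathcal S=\{\xi\mid\sigma g(\xi)a_j>0\}$. Put $g_{\mathcal S}=\mathbf E[g(\xi)1_{\mathcal S}]$. By estimating positive and negative parts separately, we obtain a vector $c$ with $|(c-g_{\mathcal S})a_i|\le2\eta\mu$ for all $i$. By (6), every $y\in\mathcal K$ satisfies

$$c(y-x)\le g_{\mathcal S}(y-x)+2d\eta\mu. \tag{8}$$

Such a $y$ also satisfies $R(y)\le R(x)/(1+\varepsilon)\le(1-\varepsilon/2)R(x)$.

In the first case, $\mu\le2TR(x)$ and $g_{\mathcal S}$ is a subgradient of $R$. Then (8) gives

$$c(y-x)\le-\tfrac\varepsilon2R(x)+4d\eta TR(x)<0.$$

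Since $\mathcal K$ is nonempty, $c\neq0$, and $c$ is a shallow cut.

In the second case, $R(x)\le2\mu/T$. The nonnegativity of $r$ gives

$$g_{\mathcal S}(y-x)\le\mathbf E\big[(r(y,\xi)-r(x,\xi))1_{\mathcal S}\big]\le R(y)\le2\mu/T.$$

Hence $c(y-x)\le\mu/(8(d+1))$ by (8). On the other hand, (6) and (7) give $w(c)\ge\frac12(\mu/2-2\eta\mu)\ge\mu/8>0$. Again $c$ is a shallow cut. ∎

These lemmas give the first theorem.

**Theorem 3.4.** *Testing $\mathrm{EVPI}>0$ is NP-complete, even for $d=1$. A randomized algorithm with an NP oracle approximates EVPI within a factor $1+\varepsilon$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** Lemma 3.1 gives membership. For hardness, use (4) and (5), after conjoining $\Phi$ with a new variable so that $\beta\le1/2$.

The algorithm first tests whether $\mathrm{EVPI}=0$. Suppose it is not, and let $x^*$ minimize $R$. By convexity, $\mathcal K$ contains $x^*+\tau(X-x^*)$ with $\tau=\varepsilon\,\mathrm{EVPI}/\max_XR$. By Lemma 3.1, we can therefore compute a number $v>0$ with polynomially many bits such that $\operatorname{vol}\mathcal K>v$.

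Run the shallow-cut method for its polynomial time bound. At a center outside $X$, return a violated constraint. At a center in $X$, record $\hat R$ and return the vector $c$ of Lemma 3.3, stopping if $c=0$. Choose $\delta$ so that all estimates are correct with probability at least $2/3$, and assume that they are.

If every center in $X$ had $R(x)>(1+\varepsilon)^2\mathrm{EVPI}$, all cuts would be valid, and we would obtain $\operatorname{vol}\mathcal K\le v$. Hence the least recorded estimate lies between $(1-\eta)\mathrm{EVPI}$ and $(1+\eta)(1+\varepsilon)^2\mathrm{EVPI}$. Rescaling $\varepsilon$ completes the proof. ∎

An approximation within any finite factor decides positivity, so the oracle cannot be dispensed with unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4. The complexity of the value of the stochastic solution

We begin with the upper bounds on complexity.

**Lemma 4.1.** *For integral programs, $F(x)$ at a rational point, RP and VSS can be computed exactly in polynomial time with a #P oracle. Testing $F(x)<\theta$ is in PP. If $d=1$, testing $\mathrm{VSS}>0$ is in PP.*

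**Proof.** Given $x$ and $\xi$, compute a vertex $\pi(\xi)$ of $\Pi$ that is optimal for $\xi+B_1x$. The affine function

$$x'\mapsto c_1x'+\mathbf E\,\pi(\xi)(\xi+B_1x') \tag{9}$$

supports $F$ at $x$. The vertices are integer vectors, and the scenarios and their probabilities have a common denominator with polynomially many bits. After scaling, the coefficients of (9) are therefore sums of polynomial-time computable integers. They have polynomially many bits, uniformly in $x$, and a #P oracle computes them. This proves the statements about $F(x)$.

It also gives a separation oracle for the epigraph of $F$ over $X$, a polyhedron defined by inequalities of polynomial size. Separation yields exact optimization over such polyhedra [9, Theorem 6.4.9]. This gives RP and VSS.

If $d=1$, then $\mathrm{VSS}>0$ exactly when $F$ has a negative derivative at $\bar x$ in one of at most two feasible directions. The directional derivative of $\phi(\cdot,\xi)$ is computable in polynomial time and is attained at a vertex of $\Pi$. Each of the two conditions is thus in PP, and so is their union. ∎

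For the converse, we must simulate many adaptive counting queries by one convex expectation. The starting point is that $(t-\mathbf EZ)^2=\mathbf E[(t-Z)(t-Z')]$ for independent copies $Z,Z'$. The integrand is convex in $t$, the minimizer of the expectation reveals $\mathbf EZ$, and the minimum is zero whatever $\mathbf EZ$ may be. We apply this identity on successively finer scales.

**Lemma 4.2.** *Let $\mathcal L\in\mathrm P^{\mathrm{PP}}$. From an input $w$ one can construct in polynomial time a circuit that computes integers $\alpha_0,\alpha_1,\beta_0,\beta_1$ from fair bits $\zeta$, such that the minimum of*

$$H(t)=\mathbf E\max\{\alpha_0+\alpha_1t,\ \beta_0+\beta_1t\}$$

*over $[0,1]$ is at most $-1$ if $w\in\mathcal L$, and is $0$ otherwise.*

**Proof.** Take a clocked polynomial-time machine for $\mathcal L$ with a #P oracle. After padding, it makes exactly $n\geq1$ queries, each of which counts strings $y\in\{0,1\}^m$. Put $N=2^m$.

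For a list $\sigma=(s_1,\dots,s_j)\in\{0,\dots,N\}^j$ of possible answers with $j<n$, the next query has the answer $S(\sigma)=\sum_ya(\sigma,y)$. For $j=n$, let $b(\sigma)$ indicate acceptance. Both $a$ and $b$ are 0–1 valued and computable in polynomial time. The true lists are $\sigma_0=\emptyset$ and $\sigma_{j+1}=(\sigma_j,S(\sigma_j))$.

Let $\delta$ be the largest power of $1/2$ not exceeding $1/(216nN)$. Define $\psi(u)=1$ for $|u|\le1/4$ and $\psi(u)=0$ for $|u|\ge1/2$. In between, let $\psi(u)=3v^2-2v^3$ with $v=2-4|u|$. Then $\psi$ is continuously differentiable, $0\le\psi\le1$, $|\psi'|\le6$, and $|\psi''|\le96$ except at four points. For a list of length $j\geq 1$, put

$$c_\sigma=\sum_{i=1}^js_i\delta^{i-1},\qquad \psi_\sigma(t)=\psi\Big(\frac{t-c_\sigma}{\delta^{j-1}}\Big),$$

and let $c_\emptyset=0$ and $\psi_\emptyset=1$.

The points $c_\sigma$ with $|\sigma|=j$ are distinct integer multiples of $\delta^{j-1}$. At any $t$, therefore, at most one $\psi_\sigma$ with $|\sigma|=j$ is nonzero. It is found by rounding $t/\delta^{j-1}$ and reading the digits in base $1/\delta$. For $y,y'\in\{0,1\}^m$, define

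$$g(t)=t^2+\sum_{j=0}^{n-1}\sum_{|\sigma|=j}\psi_\sigma(t)\,q_\sigma(t)-\delta^{2n}\sum_{|\sigma|=n}\psi_\sigma(t)\,b(\sigma), \tag{10}$$

where

$$q_\sigma(t)=-2\delta^jNa(\sigma,y)(t-c_\sigma)+\delta^{2j}N^2a(\sigma,y)a(\sigma,y').$$

By the preceding remark, $g(t)$ is computable in polynomial time from $t,y,y'$.

We first show that $g$ is convex for every $y,y'$. The term with $j=0$ is affine. For $1\le j<n$, put $u=(t-c_\sigma)/\delta^{j-1}$. Then

$$\psi_\sigma q_\sigma=\delta^{2j-2}\,\psi(u)\big(-2\delta Na(\sigma,y)\,u+\delta^2N^2a(\sigma,y)a(\sigma,y')\big).$$

On $|u|\le1/2$, both the value and the slope of the last factor are at most $2\delta N$ in absolute value. The second derivative with respect to $t$ is therefore at most $(96+12)\,2\delta N=216\delta N$ in absolute value. The last sum in (10) contributes at most $96\delta^2\le216\delta N$. Thus $g$ is continuously differentiable and piecewise polynomial, with $g''\ge2-216nN\delta>0$.

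We next find the minimum of $G=\mathbf Eg$, for independent uniform $y,y'$. We have

$$\mathbf Eq_\sigma(t)=\big(t-c_\sigma-\delta^jS(\sigma)\big)^2-(t-c_\sigma)^2. \tag{11}$$

Let $t^*=c_{\sigma_n}\in[0,2N]$. For $1\le j\le n$,

$$|t^*-c_{\sigma_j}|\le N\delta^j/(1-\delta)<\delta^{j-1}/4.$$

In a neighborhood of $t^*$, therefore, $\psi_{\sigma_j}=1$ for every $j$, and all other $\psi_\sigma$ vanish. There the terms (11) telescope, and

$$G(t)=(t-t^*)^2-\delta^{2n}b(\sigma_n).$$

Since $G$ is convex, $t^*$ is a global minimizer and $\min G=-\delta^{2n}b(\sigma_n)$.

It remains to reduce $g$ to two linear pieces. Put $h=\delta^{n-1}$ and $M=2N/h$, which is a power of two. The piecewise linear interpolant of $g$ at $0,h,\dots,Mh$ is

$$g(0)+\frac{g(h)-g(0)}h\,t+\sum_{k=0}^{M-1}\lambda_k\max\{0,t-kh\}.$$

Here $\lambda_0=0$, and $\lambda_k=\big(g(kh+h)-2g(kh)+g(kh-h)\big)/h\ge0$ for $k\ge1$. The expected interpolant is the interpolant of $G$. It has the same minimum as $G$, because $t^*$ is a grid point.

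Draw $k$ uniformly from $\{0,\dots,M-1\}$ and replace the sum by $M\lambda_k\max\{0,t-kh\}$. The expectation is unchanged, and the function is now a maximum of two affine functions. Their coefficients are dyadic rationals computable in polynomial time from $\zeta=(y,y',k)$. Finally, replace $t$ by $2Nt$, and multiply by a power of two that clears all denominators and is at least $\delta^{-2n}$. ∎

**Theorem 4.3.** *For integral programs:*

(a) *testing $\mathrm{VSS}>0$ is PP-complete for $d=1$;*

(b) *testing $\mathrm{VSS}>0$ is $\mathrm P^{\mathrm{PP}}$-complete, both for $d=2$ and for unrestricted $d$;*

(c) *testing $\mathrm{RP}<\theta$ is $\mathrm P^{\mathrm{PP}}$-complete, both for $d=1$ and for unrestricted $d$.*

*Hardness holds even when the random components are fair bits and the expected value solution is unique.*

**Proof.** Lemma 4.1 gives membership, and (5) gives hardness in (a). For (c), apply Lemmas 2.1 and 2.2 to the function of Lemma 4.2, with $\theta$ the constant of Lemma 2.1. For (b), apply them to

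$$X=\{0\le x_1\le x_2\le1\},\qquad f=\max\{\alpha_0x_2+\alpha_1x_1,\ \beta_0x_2+\beta_1x_1\}.$$

Then $\bar x=0$, and $F(x)-F(0)=x_2H(x_1/x_2)$ for $x_2>0$. Hence $\mathrm{VSS}=-\min H$. ∎

The difficulty is not peculiar to the value zero. If $f$ in (b) is replaced by $2^kf-x_2$, then $\mathrm{VSS}=1$ for $w\notin\mathcal L$ and $\mathrm{VSS}>2^k$ for $w\in\mathcal L$.

**Corollary 4.4.** (a) *If a randomized polynomial-time algorithm, with an oracle in the polynomial hierarchy, approximates VSS within some finite factor with probability at least $2/3$, even only for $d=1$, then the hierarchy collapses.*

(b) *With an NP oracle, VSS can be estimated with error at most $\varepsilon(\mathrm{VSS}+\mathrm{EVPI})$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** An algorithm as in (a) decides whether $\mathrm{VSS}>0$. Then $\mathrm P^{\mathrm{PP}}\subseteq\mathrm{BPP}^{\Sigma^p_k}\subseteq\Sigma^p_{k+2}$ for some $k$, and the hierarchy collapses by [17].

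For (b), write $\mathrm{VSS}=R(\bar x)-\mathrm{EVPI}$. Apply Lemma 3.2 and Theorem 3.4 with relative error $\varepsilon/2$, repeating each a few times and taking medians. ∎

The obstruction in (a) is thus confined to programs in which VSS is negligible compared with EVPI. Birge [3] reports a production problem of just this kind, with $\mathrm{VSS}=0$ and $\mathrm{EVPI}>0$.

## 5. The complexity of the bounds

We now turn to the two sides of Birge's inequality. The group size $l$ may be fixed or given in unary.

**Theorem 5.1.** *For every $l$, testing $\mathrm{EEV}-\mathrm{SGEV}(l)>0$ is NP-complete, even for $d=1$. With an NP oracle, this bound can be approximated within a factor $1+\varepsilon$ in randomized time polynomial in the input length, $l$ and $1/\varepsilon$. Integrality is not required.*

**Proof.** Let $\Delta(\xi^1,\dots,\xi^l)\ge0$ be the objective of (2) at $\bar x$, minus its minimum. Put $\Delta=0$ if some $\xi^j=\bar\xi$. The objective at $\bar x$ has conditional expectation EEV, so

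$$\mathrm{EEV}-\mathrm{SGEV}(l)=(1-\bar p)^{-l}\,\mathbf E\Delta.$$

Membership in NP follows, and Lemma 3.2 gives the approximation. In the program (4), $\Delta$ is positive for some group exactly when $\Phi$ is satisfiable. ∎

The lower bound behaves differently, because it minimizes $F$ over a set of subproblem solutions that need not be convex.

We reduce from the following $\mathrm{NP}^{\mathrm{PP}}$-complete problem [12]. Given a formula $\Phi(u,y)$ with $u\in\{0,1\}^n$ and $y\in\{0,1\}^m$, $m\ge1$, is there a $u$ for which more than half of the $y$ satisfy $\Phi$?

Put $N=2^{n+1}$. For $1\le c<N$, let $u(c)$ be the last $n$ bits of $c$, and put $s(c,y)=2-2\Phi(u(c),y)$. Let $s(0,y)=1$ for $y\ne0$, and let $s(0,0)=0$. Write $S(c)=\sum_ys(c,y)$. Then $S(0)=2^m-1$ is odd, and every other $S(c)$ is even. The answer is yes exactly when

$$S(c)<S(0)\quad\text{for some }c. \tag{12}$$

**Theorem 5.2.** *For integral programs, testing $\mathrm{EEV}-\mathrm{EPEV}>0$ is $\mathrm{NP}^{\mathrm{PP}}$-complete, both for $d=2$ and for unrestricted $d$. For every $l$, testing $\mathrm{EEV}-\mathrm{EGEV}(l)>0$ is $\mathrm{NP}^{\mathrm{PP}}$-complete when $d$ is unrestricted.*

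**Proof.** For membership, guess a group, solve (2), and compare the values of $F$ at its solution and at $\bar x$ by Lemma 4.1. The hard programs come from Lemmas 2.1 and 2.2, so that $\bar p=0$ and $\bar x=0$.

For pairs, take $X=[0,1]^2$ and consider the points $v_c=(c/N,\,c^2/N^2)$, for $0\le c<N$. The affine function

$$\ell_b(x)=2bNx_1-N^2x_2-b^2+1$$

satisfies $\ell_b(v_c)=1-(b-c)^2$. Draw $b\in\{0,\dots,N-1\}$ and $y$ uniformly, and let $b'=b+1\bmod N$. With $K=2^mN(2N^2+1)$, put

$$f=K\,s(b,y)\max\{0,\ell_b(x)\}+|Nx_1-b'|+|N^2x_2-(b')^2|.$$

This is a maximum of eight affine functions. It is nonnegative and vanishes exactly at $v_{b'}$. Hence every pairs subproblem has a unique solution, and these solutions are precisely the points $v_c$, including $v_0=\bar x$. Up to a common constant,

$$F(v_c)=(2N^2+1)S(c)+e_c,\qquad 0\le e_c\le2N^2.$$

Since $S(c)\ne S(0)$ for $c\ne0$, we have $\mathrm{EPEV}<\mathrm{EEV}$ exactly when (12) holds.

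For groups, take $X=[0,1]^{n+1}$ and identify its vertices with $0,\dots,N-1$. By Lemma 2.2(a), there is an expression $h(x,y)$ that equals $s(c,y)$ at each vertex $c$. Let $L$ be its Lipschitz constant, and let $J>l$ be a power of two. Using further fair bits, draw independent variables $\kappa_i$, equal to $1-J$ with probability $1/J$ and to $1$ otherwise. Put

$$f=l(L+1)\sum_i\kappa_ix_i+h(x,y).$$

Suppose that $k_i$ members of a group have $\kappa_i=1-J$. In the objective of (2), the linear term then gives $x_i$ the coefficient $(L+1)(l-Jk_i)$. This is greater than $L$ if $k_i=0$, and less than $-L$ otherwise. The subproblem therefore has a unique solution, which is a vertex, and every vertex arises in this way.

Since $\mathbf E\kappa_i=0$, we have $F(c)=2^{-m}S(c)$ at the vertices, up to a common constant. Hence $\mathrm{EGEV}(l)<\mathrm{EEV}$ exactly when (12) holds. ∎

Since $\mathrm{PP}\subseteq\mathrm{NP}^{\mathrm{PP}}$, the proof of Corollary 4.4(a) also applies to these lower bounds, in the dimensions stated.

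## 6. Summary

The distinction between the value of perfect information and the value of the stochastic solution has been shown to extend to their computation. With independent right-hand sides, approximating the first is as hard as NP and no harder, while deciding whether the second is positive is at least as hard as counting. For integral programs, the positivity tests for the three terms of Birge's inequality, read from left to right, are complete for $\mathrm{NP}^{\mathrm{PP}}$, $\mathrm P^{\mathrm{PP}}$ and NP. Appendix A shows that the difficulty of VSS already appears in a newsvendor problem, and that under simple recourse VSS becomes the easier of the two values.

Two limitations should be noted. The results concern relative accuracy, and VSS in the hard programs may be exponentially small compared with the costs. They do not conflict with the additive guarantees of sampling methods. Also, without integrality, an expectation may be a sum of exponentially many fractions with unrelated denominators. The hardness results remain valid in that case, but we do not know whether the membership statements of Theorems 4.3 and 5.2 do.

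## Appendix A

**Example A.1.** *A newsvendor with many customers.* Let the demand be $Z=\sum_ja_j\zeta_j$, with positive integers $a_j$ and independent fair bits $\zeta_j$. For an integer $t$ with $0\le t<\mathbf EZ$ and a rational cost $0<c<1$, take

$$\phi=cx+\max\{0,Z-x\},\qquad 0\le x\le t+\tfrac12.$$

Since $t+\frac12\le\mathbf EZ$, the expected value problem has the unique solution $\bar x=t+\frac12$. The left derivative of $F$ there is $c-\mathbf P(Z>t)$. Hence $\mathrm{VSS}>0$ exactly when $\mathbf P(Z>t)<c$.

Bisection on $c$ now counts the solutions of a knapsack inequality, and larger values of $t$ are covered by the symmetry of $Z$. This counting problem is #P-hard [6]. Approximating VSS within any finite factor is therefore #P-hard, under Turing reductions, even for this model.

**Example A.2.** *Simple recourse.* Under simple recourse, $Q$ is a sum of functions of single components. RP is then a linear program of polynomial size, and VSS is computable in polynomial time. Testing $\mathrm{EVPI}>0$, however, remains NP-complete.

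Given a graph with $m$ edges and an integer $\lambda\ge1$, take first-stage variables $0\le z_v\le s\le1$ and independent fair signs $\xi_e$. Let

$$\phi=\lambda s+\sum_{e=uv}|\xi_e-(z_u-z_v)|.$$

In every scenario, $\phi=\lambda s+m-\sum_e\xi_e(z_u-z_v)$. Thus $F=\lambda s+m$, and the origin is the unique solution of both the recourse problem and the expected value problem. In particular, $\mathrm{VSS}=0$.

The origin fails to be optimal in some scenario exactly when $\sum_e|z_u-z_v|>\lambda$ for some $z$ in the unit cube. By convexity, $z$ may be taken to be a vertex. Hence $\mathrm{EVPI}>0$ exactly when the graph has a cut with more than $\lambda$ edges.
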